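# An Elementary Analysis of Linear Regression Without a Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Tajdini, Lee, Scarlett and Jamieson recently reduced linear regression with only an $\alpha$-th noise moment, $1<\alpha\le2$, to regression with finite variance. We give a short, self-contained proof of their main theorem, for their algorithm unchanged. The key observation is that the warm start may be wrong by a factor polynomial in the sample size. At that accuracy, their Vapnik–Chervonenkis analysis can be replaced by the fact that a strictly diagonally dominant matrix is invertible. The only probabilistic tools needed are exchangeability and the inequalities of Markov, Hölder and Chernoff. The proof also weakens both sample-size conditions of the theorem, so that neither involves $\alpha$.

## 1 Introduction

Under heavy-tailed noise, least squares does not achieve the best high-probability error bounds. When the noise has a variance, robust estimators recover the rate $\sqrt{(d+\log(1/\delta))/n}$ for suitable designs, where $d$ is the dimension, $n$ the sample size and $\delta$ the failure probability [LM19]. Tajdini, Lee, Scarlett and Jamieson [TLSJ26] consider the following model, in which the variance may be infinite.

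**Assumption 1 (Linear model and error moment).** The samples are i.i.d. copies of $(x,y)\in\mathbb R^d\times\mathbb R$, where
$$
y=x^\top\theta^*+\varepsilon,\qquad \mathbb E[\varepsilon\mid x]=0,\qquad \mathbb E[|\varepsilon|^\alpha\mid x]\le\nu .
$$
Here $\theta^*\in\mathbb R^d$, $\alpha\in(1,2]$ and $\nu>0$ are unknown.

Their algorithm starts from a least absolute deviations (LAD) estimate. It then runs about $\log n$ rounds, each of which zeroes the largest residuals and refits with a finite-variance routine. The most involved part of their analysis shows that the starting error is $O(\nu^{1/\alpha})$, with a constant depending on the design. It uses a uniform relative-deviation bound over unions of halfspaces. We ask:

> *Can the reduction be analyzed without empirical process theory?*

It can. Each round multiplies the inherited error by a small constant, so $\log n$ rounds remove a starting error as large as $n^4\nu^{1/\alpha}$. For such a crude start, a *single* large covariate in each direction is enough, whereas the original proof needs a positive *fraction* of them. A leave-one-out count supplies a bound of this strength.

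**Proposition 1 (Informal).** Suppose the covariates have finite fourth moments and the finite-variance routine has a sub-Gaussian rate. Once $n$ exceeds a threshold independent of $\alpha$, the algorithm of [TLSJ26] has prediction-norm error
$$
O\Big(\nu^{1/\alpha}\Big(\frac{d+\log(1/\delta)}{n}\Big)^{\frac{\alpha-1}{\alpha}}\Big)
$$
with probability at least $1-\delta$.

**Contributions.**

- We analyze the warm start through one two-sided bound on the LAD loss of a block. It handles both fitting and validation, and its proof needs no uniform convergence theorem.
- We bound the pruning error by treating the noise and the current estimation error separately. This avoids mixed moments of the residual and gives a contraction factor that does not depend on $\alpha$.
- We recover [TLSJ26, Theorem 1] in full, under weaker hypotheses (Corollary 1).

*Table 1: The two analyses, in the notation of Section 2.*

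| | [TLSJ26] | This paper |
|---|---|---|
| Control of the design | Sauer's lemma, VC relative deviations | Diagonal dominance |
| Warm-start error used | $2^{24}K_4^2\nu^{1/\alpha}$ | $n^4\nu^{1/\alpha}$ |
| Contraction per round | $O(\sqrt{K_4}\,\gamma^{(\alpha-1)/\alpha})$ | $O(\sqrt{K_4\gamma})$ |
| First condition | $n\gtrsim K_4^2d\log(1/\delta)$ | $n\gtrsim K_4d\log(1/\delta)$ |
| Second condition | $\Gamma\le(A_0\sqrt{K_4})^{-\alpha/(\alpha-1)}$ | $\Gamma\le 2^{-30}/K_4$ |

### 1.1 Related Work

**Heavy-tailed regression.** The only earlier proof of the theorem that we know is the one in [TLSJ26]. The algorithms are theirs, as is the division of the analysis into a warm-start lemma and a one-round lemma. We also keep their use of Chernoff bounds for the empirical threshold and of Hölder's inequality for the pruning bias. Their warm-start analysis is an instance of the small-ball method [KM15]. Repeated refitting of residuals appears in earlier work on robust regression, for example [DKS19]. Inequalities like (2) below are standard in that literature [KKM18].

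**Leave-one-out arguments.** Bounding the chance that a fresh point is exceptional by counting the exceptional points of an enlarged sample is a classical device; see the sampling lemma of [GW01]. The closest use we know is by Cohen et al. [CLMMPS15, Theorem 1], who apply it to leverage scores. Our count of dominant vectors is a variant of the known fact that the $\ell_1$ sensitivities of a rank-$d$ matrix sum to at most $d$ (see [WY23]). None of these results is needed in the proofs.

## 2 The Black-Box Reduction

### 2.1 Estimation Under a Fourth-Moment Design

We first recall the remaining assumptions and the algorithms of [TLSJ26]. Logarithms are natural, $\Sigma=\mathbb E[xx^\top]$, and $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$.

**Assumption 2 (Fourth moments).** $\Sigma$ is positive definite and $K_4:=\sup_{\|v\|_\Sigma=1}\mathbb E(x^\top v)^4<\infty$. Note that $K_4\ge1$.

**Assumption 3 (Finite-variance routine).** We are given a routine $\mathsf{EstFV}$ and a function $R_{\rm est}$, nonincreasing in each argument, with the following property. Suppose that $z=x^\top g+\xi$ with $\mathbb E[x\xi]=0$ and $\mathbb E\xi^2\le\sigma^2$. Given $N$ i.i.d. copies of $(x,z)$ and a level $\eta$, the routine returns $\widehat g$ such that $\|\widehat g-g\|_\Sigma\le\sigma R_{\rm est}(N,\eta)$ with probability at least $1-\eta$.

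Fix $\delta\in(0,1/10)$. Let $J$ be the number of preliminary rounds, written $\log n$ in [TLSJ26]. We allow any integer $J\ge\lfloor\log n\rfloor$, which covers base $2$ or $e$ with either rounding.

**Algorithm 1 (Iterated pruning [TLSJ26]).**

1. Split the $n$ samples into disjoint blocks $S_0$ and $T_j,P_j$ for $1\le j\le J+1$. Put $\delta_j=\delta/(8J)$ for $j\le J$, put $\delta_{J+1}=\delta/8$, and let
$$
\gamma_j=R_{\rm est}(|P_j|,\delta_j)^2+\frac{\log(1/\delta_j)}{|T_j|}.
$$
2. Compute $\widehat\theta_0$ from $S_0$ by Algorithm 2.
3. For $j=1,\dots,J+1$, with residuals $r_i=y_i-x_i^\top\widehat\theta_{j-1}$:
   - Let $\widehat\tau_j$ be the least $t$ such that at most $64\gamma_j|T_j|$ samples of $T_j$ have $|r_i|>t$.
   - Run $\mathsf{EstFV}$ at level $\delta_j$ on the pairs $(x_i,\,r_i\mathbf 1\{|r_i|\le\widehat\tau_j\})$, $i\in P_j$, obtaining $\widehat g_j$.
   - Set $\widehat\theta_j=\widehat\theta_{j-1}+\widehat g_j$.
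4. Return $\widehat\theta=\widehat\theta_{J+1}$.

For a block $B$, write $L_B(\theta)=\sum_{i\in B}|y_i-x_i^\top\theta|$.

**Algorithm 2 (LAD warm start [TLSJ26]).**

1. Let $M=\lceil512\log(1/\delta)\rceil$. Split $S_0$ into blocks $B_1,\dots,B_M,V_1,\dots,V_M$ of a common size $m\ge|S_0|/(4M)$.
2. For each $k$, let $\widetilde\theta_k$ minimize $L_{B_k}$.
3. Return a candidate $\widetilde\theta_k$ with the least value of $\widehat L(\theta):=\operatorname{median}\big(L_{V_1}(\theta),\dots,L_{V_M}(\theta)\big)$.

We state the guarantee for an arbitrary split, and then specialize to the split used in [TLSJ26].

**Theorem 1 (Estimation for any split).** Under Assumptions 1–3, suppose that
$$
|S_0|\ge2^{16}K_4d\log(1/\delta)\qquad\text{and}\qquad \max_j\gamma_j\le2^{-26}/K_4 .
$$
Then, with probability at least $1-\delta$, Algorithm 1 satisfies
$$
\|\widehat\theta-\theta^*\|_\Sigma\le15\,\nu^{1/\alpha}\gamma_{J+1}^{(\alpha-1)/\alpha}.
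$$

**Corollary 1 (The main theorem of [TLSJ26]).** Under Assumptions 1–3, let $S_0,T_{J+1},P_{J+1}$ have size at least $n/4$, and let the other blocks have size at least $n/(8J)$. Suppose that
$$
n\ge2^{18}K_4d\log(1/\delta),\qquad
\Gamma:=R_{\rm est}\Big(\frac n{8J},\frac\delta{8J}\Big)^2+\frac{J\log(J/\delta)}{n}\le\frac{2^{-30}}{K_4}.\tag{1}
$$
Then, with probability at least $1-\delta$, Algorithm 1 satisfies
$$
\|\widehat\theta-\theta^*\|_\Sigma\le43\,\nu^{1/\alpha}\Big(R_{\rm est}\Big(\frac n4,\frac\delta8\Big)^2+\frac{\log(1/\delta)}{n}\Big)^{\frac{\alpha-1}{\alpha}} .
$$
In particular, this holds under the hypotheses of [TLSJ26, Theorem 1], namely $n\ge A_0K_4^2d\log(1/\delta)$ and $\Gamma\le(A_0\sqrt{K_4})^{-\alpha/(\alpha-1)}$, with $A_0=2^{18}$.

**Remark 1 (Sub-Gaussian routines).** Suppose that $R_{\rm est}(N,\eta)^2\le C(d+\log(1/\eta))/N$ at the block sizes used, and that $J=\lceil\log n\rceil$. Then (1) holds once
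$$
n\gtrsim_C K_4\Big[d\log(1/\delta)+\Big(d+\log\frac{\log n}{\delta}\Big)\log n\Big].
$$
This gives Proposition 1.

### 2.2 Proofs

Throughout, we abbreviate
$$
s=\nu^{1/\alpha},\qquad \beta=\frac{\alpha-1}{\alpha}\in(0,\tfrac12],\qquad K=K_4,\qquad D(\theta)=\|\theta-\theta^*\|_\Sigma .
$$
The fourth moment enters only through the following case of Hölder's inequality. For all $u,v\in\mathbb R^d$ and every event $A$,
$$
\mathbb E\big[|x^\top u|\,|x^\top v|\,\mathbf 1_A\big]\le\sqrt{K\Pr(A)}\;\|u\|_\Sigma\|v\|_\Sigma .\tag{2}
$$
We also use the Chernoff bounds for a binomial variable $Z$:
$$
\Pr(Z\ge a)\le e^{-a/6}\ \text{ if }\ \mathbb EZ\le a/2,\qquad
\Pr(Z\le a)\le e^{-a/6}\ \text{ if }\ \mathbb EZ\ge2a.\tag{3}
$$
Both follow from Markov's inequality and $\mathbb E\lambda^Z\le e^{(\lambda-1)\mathbb EZ}$, with $\lambda=2$ and $\lambda=1/2$ respectively.

The theorem rests on two lemmas, proved in Appendices A and B.

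**Lemma 1 (Crude warm start).** Under Assumptions 1 and 2, if $|S_0|\ge2^{16}Kd\log(1/\delta)$, then $D(\widehat\theta_0)\le n^4s$ with probability at least $1-\delta/2$.

**Lemma 2 (One pruning round).** Under Assumptions 1–3, suppose that $\gamma_j<1/128$. Then, conditionally on $\widehat\theta_{j-1}$, with probability at least $1-2\delta_j$,
$$
D(\widehat\theta_j)\le14\,s\gamma_j^\beta+14\sqrt{K\gamma_j}\;D(\widehat\theta_{j-1}).
$$

*Proof of Theorem 1.* The conclusions of Lemma 1 and of Lemma 2 for all rounds hold together, except with probability $\delta/2+2\sum_j\delta_j=\delta$. Assume that they hold.

Let $\bar\gamma=\max_j\gamma_j$ and $\rho=14\sqrt{K\bar\gamma}$, so that $\rho\le14\cdot2^{-13}<e^{-6}$. Since $J\ge\log n-1$, $n\ge2^{16}$ and $1/n\le\bar\gamma\le1$, we have $\rho^Jn^4\le e^6n^{-2}\le1/n\le\bar\gamma^\beta$. The first $J$ rounds therefore give
$$
D(\widehat\theta_J)\le\frac{14s\bar\gamma^\beta}{1-\rho}+\rho^Jn^4s\le16s\bar\gamma^\beta .
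$$
Put $\gamma=\gamma_{J+1}$. As $\gamma\le\bar\gamma$ and $\beta\le1/2$, we have $\gamma^{1/2}\bar\gamma^\beta\le\gamma^\beta\bar\gamma^{1/2}$. The last round then gives
$$
D(\widehat\theta)\le14s\gamma^\beta+14\sqrt{K\gamma}\cdot16s\bar\gamma^\beta\le(14+16\rho)\,s\gamma^\beta\le15s\gamma^\beta .\qquad\blacksquare
$$

Corollary 1 follows by substituting the block sizes (Appendix C).

## 3 Conclusion

The pruning rounds of [TLSJ26] contract quickly enough that any polynomial loss in the warm start is harmless, after adjusting constants. Using this slack removes empirical process theory from the proof of their estimation theorem. Our bound on the warm start is much weaker than theirs, yet the final guarantee holds under weaker conditions. Their prediction theorem and minimax lower bound are separate results, which we have not revisited.

## A Proof of Lemma 1 (Crude Warm Start)

**A leave-one-out bound.** Let $x_1,\dots,x_{m+1}$ be i.i.d. copies of $x$. Let $F$ be the event that $\sum_{i=1}^m|x_i^\top v|<\frac12\|v\|_\Sigma$ for some $v$. We claim that
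$$
\Pr(F)\le\frac{2Kd}{m+1}.\tag{4}
$$

Call an index $i\le m+1$ *dominant* if some vector $v_i$ satisfies
$$
|x_i^\top v_i|>\sum_{k\ne i}|x_k^\top v_i| .
$$
At most $d$ indices are dominant. Indeed, the square matrix $G_{ik}=v_i^\top x_k$, indexed by the dominant indices, has rank at most $d$. It is also strictly diagonally dominant, hence invertible: for $c\neq0$, the entry $(Gc)_i$ is nonzero at an index $i$ maximizing $|c_i|$. By exchangeability, index $m+1$ is therefore dominant with probability at most $d/(m+1)$.

On the other hand, fix $v\ne0$ and let $A=\{|x^\top v|\ge\frac12\|v\|_\Sigma\}$. By (2),
$$
\tfrac34\|v\|_\Sigma^2\le\mathbb E[(x^\top v)^2\mathbf 1_A]\le\sqrt{K\Pr(A)}\,\|v\|_\Sigma^2 ,
$$
so $\Pr(A)\ge1/(2K)$. (This is the Paley–Zygmund argument.) Now condition on values of $x_1,\dots,x_m$ for which $F$ occurs, and apply this bound to a vector $v$ witnessing $F$. It shows that index $m+1$ is dominant with conditional probability at least $1/(2K)$. Thus $\Pr(F)/(2K)\le d/(m+1)$, which is (4).

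**Good blocks.** Call a block $B$ of Algorithm 2 *good* if
$$
\sum_{i\in B}|x_i^\top v|\ge\tfrac12\|v\|_\Sigma\ \text{ for all }v,\qquad
\sum_{i\in B}|\varepsilon_i|\le ns,\qquad
\sum_{i\in B}\|\Sigma^{-1/2}x_i\|_2\le n^2 .
$$
Since $M\le513\log(1/\delta)$, we have $m\ge16Kd$. By (4), the first condition fails with probability at most $1/8$. Since $\mathbb E|\varepsilon|\le s$ and $\mathbb E\|\Sigma^{-1/2}x\|_2\le\sqrt d\le n$, Markov's inequality shows that each of the others fails with probability at most $m/n\le1/16$.

The blocks are thus good independently, each with probability at least $3/4$. Apply (3) with $a=M/2$ to the number of bad blocks of each kind. Except with probability $2e^{-M/12}\le\delta/2$, more than half of the $B_k$ and more than half of the $V_k$ are good. Assume this from now on.

On a good block, the triangle inequality gives
$$
\tfrac12D(\theta)-ns\;\le\;L_B(\theta)\;\le\;n^2D(\theta)+ns\qquad\text{for every }\theta.\tag{5}
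$$
Since (5) holds for a strict majority of the validation blocks, it also holds for their median $\widehat L$.

Take any good $B_k$. From $L_{B_k}(\widetilde\theta_k)\le L_{B_k}(\theta^*)\le ns$ and (5), we get $D(\widetilde\theta_k)\le4ns$. The selection rule then gives
$$
\tfrac12D(\widehat\theta_0)-ns\le\widehat L(\widehat\theta_0)\le\widehat L(\widetilde\theta_k)\le4n^3s+ns .
$$
Hence $D(\widehat\theta_0)\le(8n^3+4n)s\le n^4s$. $\blacksquare$

## B Proof of Lemma 2 (One Pruning Round)

Condition on $\widehat\theta_{j-1}$, which is independent of $T_j$ and $P_j$. Write $\gamma=\gamma_j$, $\Delta=\theta^*-\widehat\theta_{j-1}$ and $D=\|\Delta\|_\Sigma$. The residual of a fresh sample is $r=\varepsilon+h$, where $h=x^\top\Delta$ and $\mathbb Eh^2=D^2$.

**Threshold.** Define
$$
\tau_-=\min\{t:\Pr(|r|>t)\le128\gamma\},\qquad \tau_+=s\gamma^{-1/\alpha}+D\gamma^{-1/2}.
$$
By minimality, $\Pr(|r|\ge\tau_-)\ge128\gamma$. Markov's inequality, applied to $|\varepsilon|^\alpha$ and to $h^2$, gives $\Pr(|r|>\tau_+)\le2\gamma$.

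Let $a=64\gamma|T_j|$, so that $a\ge64\log(1/\delta_j)$. If $\widehat\tau_j<\tau_-$, then at most $a$ samples of $T_j$ have $|r_i|\ge\tau_-$. If $\widehat\tau_j>\tau_+$, then more than $a$ have $|r_i|>\tau_+$. By (3), we have $\tau_-\le\widehat\tau_j\le\tau_+$ except with probability $2e^{-a/6}\le\delta_j$.

Condition on such a block $T_j$, and set
$$
A=\{|r|>\widehat\tau_j\},\qquad z=r\mathbf 1_{A^c},\qquad g=\Sigma^{-1}\mathbb E[xz].
$$
Then $\Pr(A)\le128\gamma$, and $\mathsf{EstFV}$ receives i.i.d. copies of $(x,z)$. Since $x^\top g$ is the $L^2$ projection of $z$ onto linear functions, $\xi=z-x^\top g$ satisfies $\mathbb E[x\xi]=0$ and $\mathbb E\xi^2\le\mathbb Ez^2$.

**Bias.** Let $\|u\|_\Sigma=1$. Because $\mathbb E[xr]=\Sigma\Delta$,
$$
u^\top\Sigma(\Delta-g)=\mathbb E[(x^\top u)\,\varepsilon\mathbf 1_A]+\mathbb E[(x^\top u)\,h\mathbf 1_A].
$$
Conditioning on $x$ gives $\mathbb E|(x^\top u)\varepsilon|^\alpha\le\nu\,\mathbb E|x^\top u|^\alpha\le\nu$. By Hölder's inequality, the first term is at most $s\Pr(A)^\beta$. By (2), the second is at most $\sqrt{K\Pr(A)}\,D$. Taking the supremum over $u$ and using $128^\beta\le\sqrt{128}<12$, we obtain
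$$
\|g-\Delta\|_\Sigma\le12s\gamma^\beta+12\sqrt{K\gamma}\,D.\tag{6}
$$

**Variance.** We have $|z|\le\min(|r|,\tau_+)\le|h|+\min(|\varepsilon|,\tau_+)$. Since $\nu\le\gamma\tau_+^\alpha$,
$$
\mathbb E\min(|\varepsilon|,\tau_+)^2\le\nu\tau_+^{2-\alpha}\le\gamma\tau_+^2 .
$$
Thus $(\mathbb Ez^2)^{1/2}\le D+\sqrt\gamma\,\tau_+$. As $R_{\rm est}(|P_j|,\delta_j)\le\sqrt\gamma$, Assumption 3 gives, except with probability $\delta_j$,
$$
\|\widehat g_j-g\|_\Sigma\le\sqrt\gamma\,D+\gamma\tau_+=s\gamma^\beta+2\sqrt\gamma\,D.\tag{7}
$$
Finally, $D(\widehat\theta_j)=\|\widehat g_j-\Delta\|_\Sigma$. Adding (6) and (7) and using $K\ge1$ proves the lemma. $\blacksquare$

## C Proof of Corollary 1

The first condition in (1) gives $|S_0|\ge2^{16}Kd\log(1/\delta)$. Every round has blocks of size at least $n/(8J)$ and level $\delta_j\ge\delta/(8J)$. Monotonicity of $R_{\rm est}$ and the bound $\log(8J/\delta)\le2\log(J/\delta)$ give $\gamma_j\le16\Gamma\le2^{-26}/K$ for all $j$. So Theorem 1 applies.

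In the last round, $\log(8/\delta)\le2\log(1/\delta)$ gives
$$
\gamma_{J+1}\le8\Big(R_{\rm est}\Big(\frac n4,\frac\delta8\Big)^2+\frac{\log(1/\delta)}n\Big),
$$
and $15\cdot8^\beta\le15\sqrt8<43$. This proves the error bound.

For the final assertion, $K\ge1$ and $\alpha/(\alpha-1)\ge2$ give $K^2\ge K$ and $(2^{18}\sqrt K)^{-\alpha/(\alpha-1)}\le2^{-36}/K$. The hypotheses of [TLSJ26, Theorem 1] with $A_0=2^{18}$ therefore imply (1). $\blacksquare$
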